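\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=7in,textheight=9in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Short Proofs and Corrections for the Restless Bandit\\ Driven by a Linear Gaussian Dynamical System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a restless bandit, a learner collects rewards from an environment that keeps evolving whichever actions are chosen. Gornet and Sinopoli studied the case where the environment is an unknown linear Gaussian dynamical system. Their main theorem is a regret bound, which they derive from a stability theorem for a modified Kalman filter. We show that neither theorem can be proved in its printed generality, because each has a counterexample with two actions. We then prove corrected versions by short, elementary arguments. The printed regret inequality follows from the Cauchy--Schwarz inequality alone once the known upper bounds given to the algorithm exceed an explicit threshold. This condition excludes no environment, and the threshold is optimal within a factor of $\sqrt{2\pi}$. A linear regret bound holds without the condition. The filter is repaired by computing its gains from the stationary covariance of the state, which makes it exponentially stable along every sequence of actions.
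\end{abstract}

\section{Introduction}

In the Stochastic Multi-Armed Bandit (SMAB) problem, a learner repeatedly picks one of $k$ actions, sees a random reward for that action only, and tries to make the total reward large. When the reward distributions drift, some structure must be placed on the drift. One option is a budget on its total size \cite{besbes}. Another is a stochastic model, such as Brownian motion \cite{slivkins} or an autoregressive process \cite{chen}.

Gornet and Sinopoli \cite{GS} take the rewards to be noisy linear measurements of the hidden state of a Linear Gaussian Dynamical System (LGDS). Their Theorem 1 states that a Kalman filter with one fixed gain per action is stable. Their algorithm, Uncertainty-Based System Search (UBSS), learns this filter from the observed rewards. Their main result, Theorem 2, bounds the regret of UBSS. Its proof passes through three lemmas and four other theorems, and uses a self-normalized martingale inequality from \cite{APS}.

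This paper looks for the simplest proof of that result. \emph{As printed, both theorems are false}, so we cannot prove them unchanged. We prove them with corrections, and we show by examples that corrections are needed. No result of \cite{GS} is used.

\medskip
\noindent\textbf{Our Contributions:}
\begin{itemize}
\item We show that the modified Kalman filter is exponentially stable, even for adaptively chosen actions, if its gains come from a common solution of $k$ Riccati inequalities. Under the moment assumption of \cite{GS}, the stationary state covariance is such a solution. (See Section \ref{sec:predict})
\item We prove in a few lines that regret is at most linear. The same argument gives the exact inequality printed in \cite[Theorem 2]{GS} under one condition on the inputs of UBSS, which the learner can always arrange. The proof needs no filter, confidence set or concentration inequality. (See Section \ref{sec:algo})
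\item We give a two-dimensional LGDS on which the filter of \cite{GS} is unstable, and a scalar LGDS on which the printed regret bound fails. (See Section \ref{sec:examples})
\end{itemize}

\noindent\textbf{Related Work}

\noindent Restless bandits go back to \cite{whittle}. For a \textit{known} LGDS, \cite{KODE} gives a linear regret bound for a greedy learner, and \cite{IDEA} derives linear lower bounds by comparing the state with its predictable part. Our scalar counterexample uses the same comparison. For an \textit{unknown} latent autoregressive state, \cite{trella} analyzes a different algorithm by a reduction to linear contextual bandits. We know of no earlier correction or second proof of the two theorems of \cite{GS}.

The tools we use are classical. Bounding the regret of one round by the Cauchy--Schwarz inequality is routine for linear bandits, e.g.\ \cite{APS}. For a single sensor, \cite{BGPK} obtains stability of a frozen Kalman gain from a decreasing Riccati step, and refutes several related conjectures. Our Lemma \ref{lem:contract} combines that idea with the equality-case reasoning familiar from products of paracontracting matrices \cite{BE}.

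\section{Problem Formulation}\label{sec:problem}

The environment of \cite{GS} is the LGDS
\begin{equation}\label{eq:lgds}
\begin{cases}
z_{t+1}=\Gamma z_t+\xi_t, & z_0\sim\mathcal N(\hat z_0,P_0),\\
X_t=\langle c_{A_t},z_t\rangle+\eta_t,
\end{cases}
\end{equation}
with state $z_t\in\mathbb R^d$, reward $X_t$, and action vectors $c_1,\dots,c_k$ of Euclidean norm at most $B_c$. The variables $z_0$, $\xi_t\sim\mathcal N(0,Q)$ and $\eta_t\sim\mathcal N(0,\sigma^2)$ are mutually independent, and $\sigma>0$.\footnote{Both $\sigma$ and $\sigma^2$ stand for the noise variance in \cite{GS}. All our examples have $\sigma=1$.} The action $A_t\in[k]$ is a function of the earlier rewards and of independent randomness. The learner knows $k$ and $B_c$ but not the system. The four assumptions stated in this paper regroup those of \cite{GS}.

\begin{assumption}\label{as:system}
We have $\rho(\Gamma)\le1$, the pair $(\Gamma,Q^{1/2})$ is controllable, and each pair $(\Gamma,c_a^\top)$ is detectable.
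\end{assumption}

\begin{assumption}\label{as:moment}
The learner knows a constant $B_R$ with $\E\|z_t\|^2\le B_R^2$ for all $t\ge1$.
\end{assumption}

Let $a_t^*$ maximize $\langle c_a,z_t\rangle$ over $a\in[k]$, and let $X_t^*$ be its reward. Regret over $n$ rounds is
\begin{equation}\label{eq:regret}
R_n\triangleq\sum_{t=1}^n\E[X_t^*-X_t]=\sum_{t=1}^n\E\langle c_{a_t^*}-c_{A_t},z_t\rangle .
\end{equation}

\section{Predicting the Reward of the LGDS}\label{sec:predict}

This section repairs the predictor of \cite{GS}. Our regret proof does not depend on it. Rounds are numbered here from $t=0$, when the filter is initialized. The Riccati map is
\[
g(P,c)\triangleq\Gamma P\Gamma^\top+Q-\frac{\Gamma Pcc^\top P\Gamma^\top}{c^\top Pc+\sigma^2}.
\]
Let $P_a\succeq0$ solve $P_a=g(P_a,c_a)$, so that $P_a$ is the steady-state Kalman error covariance for action $a\in[k]$.

\begin{assumption}\label{as:initial}
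Some action $\overline a$ has $P_{\overline a}\succeq P_a$ for all $a\in[k]$. Moreover, $P_0=P_{\overline a}$ and $\hat z_0=\Gamma\hat z_0$.
\end{assumption}

Any fixed matrix $P\succeq0$ defines a modified Kalman filter with one gain per action:
\begin{equation}\label{eq:filter}
\hat z'_{t+1}=F_{A_t}\hat z'_t+K_{A_t}X_t,\quad \hat z_0'=\hat z_0,\qquad
K_a\triangleq\frac{\Gamma Pc_a}{c_a^\top Pc_a+\sigma^2},\quad F_a\triangleq\Gamma-K_ac_a^\top .
\end{equation}
Its residual for action $a$ is $\gamma_{a,t}\triangleq\langle c_a,z_t-\hat z_t'\rangle+\eta_t$. Theorem 1 of \cite{GS} asserts that, for $P=P_{\overline a}$, every $F_a$ is stable and the residual variance is bounded. Proposition \ref{prop:filter} refutes both assertions. The property that makes the filter work is
\begin{equation}\label{eq:super}
g(P,c_a)\preceq P\qquad\text{for all }a\in[k].
\end{equation}

\begin{lemma}\label{lem:contract}
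Let $(\Gamma,Q^{1/2})$ be controllable and let $P\succeq0$ satisfy \eqref{eq:super}. There are $C<\infty$ and $\theta\in(0,1)$ such that $\|F_{a_1}\cdots F_{a_m}\|\le C\theta^m$ for all $m\ge0$ and all $a_1,\dots,a_m\in[k]$.
\end{lemma}

The lemma yields the corrected filter theorem. The two proofs are in Appendices \ref{app:lemma} and \ref{app:filter}.

\begin{theorem}\label{thm:filter}
Under the hypotheses of Lemma \ref{lem:contract}, the filter \eqref{eq:filter} has the following properties.
\begin{enumerate}
\item[1)] Every $F_a$ is stable, i.e.\ $\rho(F_a)<1$.
\item[2)] The second moment $\E[\max_a\gamma_{a,t}^2]$ is bounded uniformly over rounds and learners.
\item[3)] If $P_0\preceq P$ and the actions are fixed in advance, then $\gamma_{a,t}$ is centered Gaussian with variance at most $c_a^\top Pc_a+\sigma^2$.
\end{enumerate}
Under Assumptions \ref{as:system}--\ref{as:initial}, the series $Z\triangleq\sum_{j\ge0}\Gamma^jQ(\Gamma^\top)^j$ converges, and $P=Z$ satisfies both \eqref{eq:super} and $P_0\preceq P$.
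\end{theorem}

\begin{remark}
For $P=P_{\overline a}$, condition \eqref{eq:super} is the case $t=1$ of \cite[Lemma 1]{GS}. So Theorem \ref{thm:filter} also covers the original gains on every system where that lemma is true. The argument for \eqref{eq:super} in \cite{GS} tries to rule out the reverse inequality. This does not suffice, since two symmetric matrices need not be comparable.
\end{remark}

\subsection{A Linear Model for the Modified Kalman Filter}

Fix a window length $s\ge1$. Let $\mathbf c$ list the last $s$ actions and let $\Xi_t(\mathbf c)\triangleq(X_{t-s},\dots,X_{t-1})^\top$. Applying \eqref{eq:filter} $s$ times gives the representation used in \cite{GS}:
\begin{equation}\label{eq:linear}
\langle c_a,z_t\rangle+\eta_t=G_{c_a\mid\mathbf c}^\top\Xi_t(\mathbf c)+c_a^\top F_{A_{t-1}}\cdots F_{A_{t-s}}\hat z'_{t-s}+\gamma_{a,t}.
\end{equation}
The entry of $G_{c_a\mid\mathbf c}$ that multiplies $X_j$ is $c_a^\top F_{A_{t-1}}\cdots F_{A_{j+1}}K_{A_j}$. Hence $k^{s+1}$ fixed vectors predict the reward of any action from the rewards of any others. With $P=Z$, the matrix product in the middle term has norm at most $C\theta^s$. The last assumption of \cite{GS} refers to $P=P_{\overline a}$. Our theorems do not need it, but our counterexample to the regret bound satisfies it.

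\begin{assumption}\label{as:extra}
The learner knows a bound $B_G$ on all the norms $\|G_{c_a\mid\mathbf c}\|$, and $\mathrm{Var}(\gamma_{a,t})\le c_a^\top P_{\overline a}c_a+\sigma^2\le B_R^2$ for all $a$ and $t$.
\end{assumption}

\section{Uncertainty-Based System Search}\label{sec:algo}

The inputs of UBSS are the window length $s$, a regularizer $\lambda>0$, a failure rate $\delta\in(0,1)$, and the bounds $B_c,B_R,B_G$. It plays uniformly at random until $s$ rewards are available.\footnote{The pseudocode in \cite{GS} tests $t\ge s$. Its loop starts at $t=1$, so a full window first exists at $t=s+1$.} From then on it estimates the vectors in \eqref{eq:linear} by ridge regression and maximizes the predicted reward plus an exploration bonus. Only the uniform start matters below.

\subsection{Regret Performance}

For $n\ge s$, Theorem 2 of \cite{GS} asserts that, with probability at least $(1-\delta)^5$,
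\begin{equation}\label{eq:printed}
R_n\le J_s+2(n-s)B_c^2B_R^2\sum_{a=1}^kp_a,
\end{equation}
where
\[
J_s\triangleq\sum_{t=1}^s\max_{a\in[k]}\E\langle c_{a_t^*}-c_a,z_t\rangle,\qquad
p_a\triangleq1-(1-\delta)^4\bigl(1-e^{-2B^2/v_a}\bigr).
\]
Here $v_a\triangleq\Delta_a^\top\E[\Xi_t(\mathbf c)\Xi_t(\mathbf c)^\top]\Delta_a$, where $\Delta_a\triangleq G_{c_{a^*}\mid\mathbf c}-G_{c_a\mid\mathbf c}$ and $a^*$ is the optimal action. With $h\triangleq\E\|\Xi_t(\mathbf c)\|/\delta$,
\[
B\triangleq h\sqrt{\frac s\lambda}\left(\sqrt{2B_R^2\log\frac{(s+(n-s)h/\lambda)^{s/2}}{\delta}}+\frac{\sqrt{s(n-s)}\,B_cB_R}{\delta}+\lambda B_G\right).
\]
When $v_a=0$, as happens for $a=a^*$, the exponential takes its limiting value $0$. Note that $R_n$ is not random. Our statements about \eqref{eq:printed} hold for every value of $(a^*,\mathbf c,t)$ on its right side, so they hold surely.

The following theorem is our main result. It is proved in Appendix \ref{app:regret}.

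\begin{theorem}\label{thm:regret}
Suppose only Assumption \ref{as:moment}. For UBSS, and for any other learner that plays uniformly at random in rounds $1,\dots,s$,
\begin{equation}\label{eq:ours}
R_n\le J_s+2(n-s)B_cB_R\qquad\text{for all }n\ge s.
\end{equation}
Consequently, \eqref{eq:printed} holds with probability one whenever
\begin{equation}\label{eq:kappa}
\kappa\triangleq kB_cB_R\bigl(1-(1-\delta)^4\bigr)\ge1 .
\end{equation}
\end{theorem}

Condition \eqref{eq:kappa} restricts the inputs and excludes no environment. The assumptions remain true when $B_R$ is increased, and $\kappa\ge k\delta B_cB_R$. A learner who replaces $B_R$ by $\max\{B_R,1/(k\delta B_c)\}$ therefore has \eqref{eq:printed}, with this value of $B_R$, for every system and all $n,s,\lambda,\delta$. In the experiments of \cite{GS} we have $k=2$ and $B_c\ge10$, and Assumption \ref{as:extra} requires $B_R\ge10$. No replacement is needed there if $\delta\ge1/200$.

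Proposition \ref{prop:regret} shows that the threshold $1$ in \eqref{eq:kappa} cannot be lowered below $1/\sqrt{2\pi}$. It also shows that the constant $2$ in \eqref{eq:ours} is optimal within a factor of $\sqrt{2\pi}$.

\begin{remark}
The discussion in \cite{GS} describes a bound that improves as $B$ decreases or $v_a$ increases, whereas $p_a$ moves the other way. That description fits $\tilde p_a\triangleq1-(1-\delta)^4e^{-2B^2/v_a}$. Since $\tilde p_{a^*}=1$, inequality \eqref{eq:ours} gives $R_n\le J_s+2(n-s)B_cB_R\sum_a\tilde p_a$ with no condition on the inputs. Here $B_cB_R$ may be replaced by its square if $B_cB_R\ge1$.
\end{remark}

\section{Numerical Counterexamples}\label{sec:examples}

All examples have $\sigma=1$, $\hat z_0=0$ and $P_0=P_{\overline a}$. The two propositions are verified by hand in Appendix \ref{app:examples}. The first shows that the gains of \cite{GS} must be changed.

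\begin{proposition}\label{prop:filter}
The LGDS with
\[
\Gamma=\begin{pmatrix}8/5&-4/5\\1&0\end{pmatrix},\quad
Q=\begin{pmatrix}7/5&0\\0&0\end{pmatrix},\quad
c_1=\begin{pmatrix}0\\1\end{pmatrix},\quad
c_2=\begin{pmatrix}20\\-19\end{pmatrix}
\]
satisfies Assumptions \ref{as:system}--\ref{as:initial} with $\overline a=1$, and hence the hypotheses of \cite[Theorem 1]{GS}. For $P=P_{\overline a}$, the matrix $F_2$ has a real eigenvalue greater than $1$. If action $2$ is always played, then $\mathrm{Var}(\gamma_{2,t})$ grows exponentially.
\end{proposition}

\begin{remark}
Without Assumption \ref{as:moment}, no choice of gains works in general. Let $\Gamma$ swap two coordinates, with $Q=I_2$, $c_1=(1/2,0)^\top$ and $c_2=(0,1)^\top$. Then $P_1=\mathrm{diag}(4,3)\succeq P_2=\mathrm{diag}(\sqrt3,1+\sqrt3)$, and Assumptions \ref{as:system} and \ref{as:initial} hold. The state consists of two independent random walks that trade places each round. A learner who alternates actions sees only one of them, so every predictor has unbounded mean-square error for the other.
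\end{remark}

The second proposition shows that \eqref{eq:printed} needs a condition such as \eqref{eq:kappa}.

\begin{proposition}\label{prop:regret}
Let $0<B_c\le1/2$, $B_R\ge2$ and $0\le r\le1/2$. The scalar LGDS with $\Gamma=r$, $Q=(1-r^2)B_R^2$ and $c_1=-c_2=B_c$ satisfies Assumptions \ref{as:system}--\ref{as:extra}. Every learner covered by Theorem \ref{thm:regret} has
\begin{equation}\label{eq:lower}
R_n\ge J_s+(n-s)\sqrt{2/\pi}\,\bigl(\sqrt{1-r^2}-r\bigr)B_cB_R .
\end{equation}
As a result, \eqref{eq:printed} fails for all $s$, $\lambda$ and $n>s$ in each of these cases:
\begin{enumerate}
\item[1)] $r=1/2$, $B_c=1/32$, $B_R=2$, and $\delta$ is arbitrary;
\item[2)] $r=0$ and $\kappa<1/\sqrt{2\pi}$.
\end{enumerate}
\end{proposition}

The two cases reflect two gaps in \cite{GS}. Case 1 uses only $p_a\le1$, so it does not depend on how the exponential is interpreted. It arises because a reward gap is of order $B_cB_R$, which can exceed $B_c^2B_R^2$. Case 2 occurs at every value of $B_cB_R$ once $\delta$ is small, so changing that factor is not enough. It arises because the proof in \cite{GS} treats a necessary condition for choosing the optimal action as a sufficient one.

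\section{Conclusion}

The regret inequality of \cite{GS} follows from the Cauchy--Schwarz inequality when $\kappa\ge1$, and it can fail when $\kappa<1/\sqrt{2\pi}$. We have not settled the interval between these values. The two qualitative conclusions of \cite{GS} survive: regret is at most linear, and a filter with one gain per action predicts all rewards with bounded mean-square error.

Theorem \ref{thm:regret} applies equally to a learner that ignores its data. Hence, for $\kappa\ge1$, inequality \eqref{eq:printed} does not explain the advantage of UBSS seen in experiments. A natural next step is to compare UBSS with the best predictor that uses the same window, rather than with an oracle that sees the state.

\appendix

\section{Proof of Lemma \ref{lem:contract}}\label{app:lemma}

\begin{proof}
For any $P\succeq0$ and any $K\in\mathbb R^d$, completing the square gives
\begin{equation}\label{eq:square}
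(\Gamma-Kc_a^\top)P(\Gamma-Kc_a^\top)^\top+Q+\sigma^2KK^\top
=g(P,c_a)+(c_a^\top Pc_a+\sigma^2)(K-K_a)(K-K_a)^\top .
\end{equation}
Taking $K=K_a$ and using \eqref{eq:super}, we get
\begin{equation}\label{eq:lyap}
F_aPF_a^\top+Q+\sigma^2K_aK_a^\top\preceq P .
\end{equation}
Fix actions $a_1,\dots,a_d$ and a vector $x_0$. Put $x_j=F_{a_j}^\top x_{j-1}$ and $W(x)=x^\top Px$. By \eqref{eq:lyap},
\[
W(x_0)-W(x_d)\ge\sum_{j=1}^d\Bigl(\|Q^{1/2}x_{j-1}\|^2+\sigma^2(K_{a_j}^\top x_{j-1})^2\Bigr).
\]
Suppose the sum is zero. Then $K_{a_j}^\top x_{j-1}=0$, so $x_j=\Gamma^\top x_{j-1}$ for each $j$. Hence $Q^{1/2}(\Gamma^\top)^jx_0=0$ for $0\le j<d$, and controllability forces $x_0=0$.

Thus $0\le W(x_d)<W(x_0)$ whenever $x_0\ne0$, and in particular $\sqrt W$ is a norm. In this norm each $F_a^\top$ has operator norm at most $1$, by \eqref{eq:lyap}. By compactness of the unit sphere, each of the $k^d$ products of $d$ such factors has operator norm less than $1$. Choose $\theta\in(0,1)$ so that $\theta^d$ bounds them all. Splitting into blocks, a product of $m$ factors has operator norm at most $\theta^{m-d}$. Equivalence of norms and transposition give the lemma.
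\end{proof}

\section{Proof of Theorem \ref{thm:filter}}\label{app:filter}

\begin{proof}
Part 1 is Lemma \ref{lem:contract} for a constant sequence. The error $e_t=z_t-\hat z_t'$ obeys
\begin{equation}\label{eq:error}
e_{t+1}=F_{A_t}e_t+\xi_t-K_{A_t}\eta_t .
\end{equation}
By Lemma \ref{lem:contract}, on every sample path,
\[
\|e_t\|\le C\theta^t\|e_0\|+C\sum_{j=0}^{t-1}\theta^{t-1-j}\bigl(\|\xi_j\|+|\eta_j|\max_a\|K_a\|\bigr).
\]
The right side does not involve the actions, and it is bounded in $L^2$ by the triangle inequality. Part 2 follows from $|\gamma_{a,t}|\le B_c\|e_t\|+|\eta_t|$. For actions fixed in advance, the three terms on the right of \eqref{eq:error} are independent centered Gaussians. Then \eqref{eq:lyap} gives $\mathrm{Cov}(e_t)\preceq P$ by induction, which proves part 3.

Finally, $\sum_{j<t}\Gamma^jQ(\Gamma^\top)^j\preceq\E[z_tz_t^\top]$, so the series $Z$ converges by Assumption \ref{as:moment}. For every vector $c$ we have $g(Z,c)\preceq\Gamma Z\Gamma^\top+Q=Z$, which gives \eqref{eq:super}. Lemma \ref{lem:contract}, applied to $Z$ and the single vector $c=0$, shows that $\Gamma^t\to0$. Iterating $P_0=g(P_0,c_{\overline a})\preceq\Gamma P_0\Gamma^\top+Q$ now yields $P_0\preceq Z$.
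\end{proof}

\section{Proof of Theorem \ref{thm:regret}}\label{app:regret}

\begin{proof}
For $t\le s$ the action $A_t$ is independent of $z_t$. The $t$-th term of \eqref{eq:regret} is then an average of the numbers $\E\langle c_{a_t^*}-c_a,z_t\rangle$, so these rounds contribute at most $J_s$. For $t>s$, the Cauchy--Schwarz inequality gives
\[
\E\langle c_{a_t^*}-c_{A_t},z_t\rangle\le2B_c\,\E\|z_t\|\le2B_cB_R .
\]
Summing proves \eqref{eq:ours}. Since $p_a\ge1-(1-\delta)^4$, condition \eqref{eq:kappa} gives $B_cB_R\sum_ap_a\ge1$, and \eqref{eq:printed} follows.
\end{proof}

\section{Verification of the Counterexamples}\label{app:examples}

\subsection{Proof of Proposition \ref{prop:filter}}

\begin{proof}
The eigenvalues $(4\pm2i)/5$ of $\Gamma$ lie inside the unit circle. With $u=(1,0)^\top$, the vectors $u$ and $\Gamma u$ span $\mathbb R^2$. So Assumptions \ref{as:system} and \ref{as:moment} hold. Direct multiplication gives
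\[
P_1=\begin{pmatrix}7&4\\4&3\end{pmatrix}=Q+\Gamma H\Gamma^\top,\qquad
H\triangleq P_1-\frac{P_1c_1c_1^\top P_1}{c_1^\top P_1c_1+1}=\begin{pmatrix}3&1\\1&3/4\end{pmatrix}\succ\frac13I_2,
\]
which confirms that this matrix solves $P_1=g(P_1,c_1)$.

To bound $P_2$, take the trial gain $K=\Gamma u/20$ and put $w=(19/20,1)^\top$. Then $F\triangleq\Gamma-Kc_2^\top=\Gamma wc_1^\top$ satisfies
\[
\rho(F)=\frac{19}{20},\qquad FQ=0,\qquad F^jK=\Bigl(\frac{19}{20}\Bigr)^{j-1}\frac{\Gamma w}{20}\quad(j\ge1).
\]
Identity \eqref{eq:square} gives $P_2=g(P_2,c_2)\preceq FP_2F^\top+Q+KK^\top$. Iterating,
\[
P_2\preceq Q+\Gamma\Bigl(\frac{uu^\top}{400}+\frac{ww^\top}{39}\Bigr)\Gamma^\top\prec Q+\Gamma H\Gamma^\top=P_1,
\]
because the matrix in parentheses has trace less than $1/3$ and $\Gamma$ is invertible. So Assumption \ref{as:initial} holds with $\overline a=1$.

Now let $P=P_1$. Then $Pc_2=(64,23)^\top$ and $c_2^\top Pc_2+1=844$, so
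\[
K_2=\frac1{211}\begin{pmatrix}21\\16\end{pmatrix},\qquad
F_2=\frac1{1055}\begin{pmatrix}-412&1151\\-545&1520\end{pmatrix},\qquad
\det(\mu I_2-F_2)=\mu^2-\frac{1108}{1055}\mu+\frac1{1055}.
\]
This polynomial equals $-52/1055$ at $\mu=1$, so it has a root $\mu>1$. Let $x$ be a corresponding real eigenvector. We have $c_2^\top x\ne0$, since otherwise $\Gamma x=\mu x$. If action $2$ is always played, then \eqref{eq:error} and the Cauchy--Schwarz inequality give
\[
\mathrm{Var}(\gamma_{2,t})\ge c_2^\top F_2^tP_1(F_2^t)^\top c_2\ge\mu^{2t}\,\frac{(c_2^\top x)^2}{x^\top P_1^{-1}x}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:regret}}

\begin{proof}
Assumption \ref{as:system} holds because $r<1$ and $Q>0$. Since $c_2=-c_1$, we have $P_1=P_2$, which gives Assumption \ref{as:initial}. From $Q\le P_1\le r^2P_1+Q$ we get $Q\le P_0\le B_R^2$. By induction, every $z_t$ is centered Gaussian with variance in $[Q,B_R^2]$, which gives Assumption \ref{as:moment}.

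For $P=P_1$ we have $F_1=F_2$ and $K_1=-K_2$. The pair $(\xi_t,\eta_t)$ is independent of $(e_t,A_t)$, so \eqref{eq:error} gives $\E e_{t+1}^2=F_1^2\,\E e_t^2+Q+K_1^2$ for every learner. By \eqref{eq:square}, $\E e_t^2=P_1$ for all $t$. Thus
\[
\mathrm{Var}(\gamma_{a,t})=B_c^2P_1+1\le B_R^2/4+1\le B_R^2 .
\]
Taking any $B_G$ that bounds the finitely many vectors $G_{c_a\mid\mathbf c}$ gives Assumption \ref{as:extra}.

Since $\E z_t=0$, the first $s$ rounds contribute exactly $J_s$ to regret. In each later round, $\xi_{t-1}$ is independent of $A_t$. Therefore
\[
\E[X_t^*-X_t]=B_c\,\E|z_t|-r\,\E[c_{A_t}z_{t-1}]\ge B_c\bigl(\E|z_t|-r\,\E|z_{t-1}|\bigr)\ge B_c\sqrt{2/\pi}\,\bigl(\sqrt Q-rB_R\bigr),
\]
which proves \eqref{eq:lower}.

In case 1, inequality \eqref{eq:lower} gives $R_n-J_s>0.29\,(n-s)B_cB_R$. As $p_a\le1$, inequality \eqref{eq:printed} would give $R_n-J_s\le4(n-s)B_c^2B_R^2=0.25\,(n-s)B_cB_R$, a contradiction.

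In case 2, all the vectors $G_{c_a\mid\mathbf c}$ vanish, so $p_a=1-(1-\delta)^4$. Then \eqref{eq:printed} reads $R_n-J_s\le2\kappa(n-s)B_cB_R$. This contradicts \eqref{eq:lower}, because $2\kappa<\sqrt{2/\pi}$.
\end{proof}

\end{document}
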